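# A Uniqueness Theorem for Removal Effects in Multi-Touch Attribution with Hidden Customer Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-level attribution score describes what one customer would have done without certain touchpoints, which no experiment observes. We show that agreement with experiments can nevertheless determine the score. Each customer's intensity is a response function of the history, multiplied by a hidden activity that varies with time and event type and is unaffected by marketing. Ads may be targeted on the activity but do not react to the customer's events. The response is either monotone with linear growth, or bounded with inhibition by at most a factor $r$. We prove that the total removal effect of Tao et al. (2023), extended by signed weights, is unbiased for each customer's experimental lift, whatever the activity. Under a mild growth condition it is the only such score, even if the uncertainty about activity is arbitrarily small. For linear Hawkes responses satisfying identifiability conditions, we estimate the scores from $n$ observational paths when the activity is a customer's own time profile multiplied by that customer's tastes for the event types. The rate is $n^{-1/2}$ for constant tastes and $n^{-1/4}$ for Lipschitz tastes. Finally, for a known response and a large bound $M$ on the cumulative intensity, the worst-case number of paths needed to estimate the lift to constant accuracy is $\exp\{\Theta(M(\log r-1+1/r))\}$, up to constant factors.

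## 1 Introduction

Attribution asks how much of a conversion is owed to the touchpoints before it. Consider two customers who both see a display ad, search for the product, and buy it. The first is rarely online. The second is online every evening and was shown the ad for that reason. A firm can measure the effect of display advertising by switching it off for a random group. It cannot replay either customer's path without the ad, and its records may not reveal which customer is which.

Tao et al. (2023) proposed a path-level answer for linear Hawkes models. They delete the touchpoints of interest, thin the later events according to the intensity that has been lost, and report the probability that the conversion disappears. This is the *total removal effect* (TRE). They observed that the thinned path has the law of a path with the channel switched off.

Three questions remain. First, thinning is one of many ways to couple a path with its counterfactual, and many scores have the right average. Why should this one be used? Second, thinning can only delete events, whereas ad fatigue and substitution between channels mean that removing an ad can create events. Third, their customers share one intensity model. In practice, unobserved activity and targeting are major reasons why observational measurements disagree with experiments (Lewis, Rao and Reiley 2011; Gordon et al. 2019).

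We show that the third question settles the first. For the responses described in Section 2, a score that matches experiments whatever the customer's activity must be the TRE, path by path.

### 1.1 Related Literature

#### 1.1.1 Attribution scores and counterfactual paths

Axiomatic treatments of attribution mostly use the fairness axioms of the Shapley value (Dalessandro et al. 2012; Singal et al. 2022). Singal et al. note that scores based on incremental value lack a comparable foundation. Our requirement is agreement with experiments.

Individual probabilities of causation are generally not identified (Robins and Greenland 1989), and Zhou and Sun (2026) give sharp bounds for attribution from complete factual records. Work on point processes obtains a single answer by postulating noise shared between the two worlds. Noorbakhsh and Gomez Rodriguez (2022) use a Gumbel-max model of thinning, and Leclère et al. (2026) use a common Poisson random measure. When the intensity rises, these methods simulate new events and therefore need its level. We assume no coupling and use only intensity ratios.

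For monotone responses, our Theorem 1 is the thinning argument of Lewis and Shedler (1979) and Ogata (1981), as used by Tao et al. Signed weights have precedents in the estimator of Good and Toulmin (1956) and in weighted delta tracking (Carter, Cashwell and Taylor 1972). Our weights can also be read as a one-subject version of the product integral of Aalen and Johansen (1978). Farrington, Whitaker and Hocine (2009) reweight counts by rate ratios to impute unexposed counts. Uniqueness through completeness is a classical method, used for sequential sampling by Girshick, Mosteller and Savage (1946). We know of no earlier characterization of a path-level score by this method.

#### 1.1.2 Hidden heterogeneity

Recent work on confounded Hawkes processes adds a latent component to the intensity (Jin and Huang 2025; Jung and Lee 2026). Our hidden term multiplies the whole intensity, so a customer who is offline generates no events.

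Multiplicative effects are familiar in panel data. Our estimating equations combine the quasi-differencing of Chamberlain (1992) and Wooldridge (1997), the two-way cross products of Jochmans (2017), and the comparison of swapped outcomes of Honoré and Kyriazidou (2000). Bonhomme, Dano and Graham (2025) characterize the moment conditions for parameters and average effects in discrete-time panels with time-invariant heterogeneity. They allow feedback to the covariates, which we do not. Our heterogeneity is an unknown function of continuous time.

### 1.2 Our Approach

We write each intensity as a response to the history multiplied by a hidden activity. A score is *calibrated* if its expected total over a customer's conversions equals the number of conversions that the customer would lose, in expectation, in the corresponding experiment.

The activity cancels from the thinning ratios. A factorization of the likelihood shows that the TRE is calibrated even when these ratios exceed one. We then prove that the path is a complete statistic for the activity, which rules out any second calibrated score.

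### 1.3 Our Contributions

Throughout, activity is unaffected by marketing, and ads do not react to the customer's events.

Firstly, we characterize the TRE. For responses that are monotone with linear growth, or bounded with bounded inhibition, it is the only calibrated score satisfying a growth condition (Theorems 1 and 2). For positive responses in which every customer-initiated touchpoint affects conversion directly, multiplicative heterogeneity is the only kind that such a score can tolerate (Theorem 3).

Secondly, we estimate the TRE in identifiable linear Hawkes models when ads are targeted on a hidden time profile and on hidden tastes (Theorem 4). No model for these quantities or for the targeting is needed. With constant tastes the rate is parametric.

Thirdly, for a known response we determine the worst-case cost of inhibition up to constants in the exponent (Theorem 5). The upper bound uses simulation extrapolation (Cook and Stefanski 1994), with an analysis in the spirit of population recovery (Polyanskiy, Suresh and Wu 2017). The lower bound uses the idea of wiretap coding (Wyner 1975).

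Section 2 gives the model, Section 3 the characterization, and Section 4 the estimation results. Section 5 concludes. All proofs are in the Appendix.

## 2 Point Process Model with Hidden Activity

### 2.1 Temporal Point Process

The customer-initiated event types are $\mathcal E_c=\{1,\dots,q\}$, where type $1$ is conversion. The firm-initiated types, called ads, are $\mathcal E_f=\{q+1,\dots,p\}$ with $p>q$. Put $\mathbb X=(0,T]\times\mathcal E_c$, and let $dx$ be Lebesgue measure times counting measure.

A *path* is a finite set $D\subset\mathbb X$, and $N_1(D)$ is its number of conversions. An *ad schedule* is a finite set $A\subset[0,T]\times\mathcal E_f$. A *history* is a union $H=A\cup D$. We integrate over paths by
$$
\int\varphi(D)\,dD=\sum_{m\ge0}\frac1{m!}\int_{\mathbb X^m}\varphi(\{x_1,\dots,x_m\})\,dx_1\cdots dx_m ,
$$
and "almost every path" refers to this measure. All functions are assumed measurable.

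A function $\lambda(x\mid D)$ is *non-anticipating* if it depends only on $x$ and on the events strictly before $x$. The point process with conditional intensity $\lambda$ has density
$$
L_\lambda(D)=\prod_{x\in D}\lambda(x\mid D)\,\exp\Big\{-\int_{\mathbb X}\lambda(y\mid D)\,dy\Big\}. \tag{1}
$$

### 2.2 Response and Activity

An *activity* is a bounded function $u:\mathbb X\to[0,\infty)$. A customer with activity $u$ and ad schedule $A$ has intensity
$$
\lambda(x\mid D)=u(x)\,f(x\mid A\cup D), \tag{2}
$$
where the *response* $f\ge0$ is non-anticipating. We write $\mathbb E_{A,u}$ for expectation under (2). The analyst sees $A$ and $D$ but not $u$. Our statements are conditional on $(A,u)$, so ads may depend on activity in any way.

**Assumption 1.** For some $K<\infty$, one of the following holds.

* **(M)** For all $x$ and $H'\subseteq H$, we have $f(x\mid H')\le f(x\mid H)\le K(1+|H|)$.
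* **(I)** We have $f\le K$, and there is $r\ge1$ with $f(x\mid H')\le r f(x\mid H)$ for all $x$ and $H'\subseteq H$.

Condition (M) covers the model of Tao et al. Condition (I) covers every response with values in $[K/r,K]$, however nonlinear or inhibitory. A path is *feasible* if $f(x\mid A\cup D)>0$ for all $x\in D$.

### 2.3 Experiments and Calibration

A *window* is a set $I\times\{e\}$, where $e$ is any type and $I$ is an interval whose endpoints are rational multiples of $T$. An *experiment* blocks all events in a finite union $B$ of windows. Switching off a channel is an example. The customer's *lift* is
$$
\operatorname{lift}(B;A,u)=\mathbb E_{A,u}N_1-\mathbb E_{A\setminus B,\;u\mathbf 1_{B^c}}N_1 .
$$

A *score* assigns a real number $s(R\mid H)$ to each history $H$ ending in a conversion and each removal set $R\subseteq H$. It may depend on $f$ but not on $u$. Let $H_x$ be the part of $A\cup D$ up to and including the time of $x$. The aggregated score is
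$$
\mathrm{CAS}_s(B)=\sum_{x\in D\text{ a conversion}}s(H_x\cap B\mid H_x).
$$

**Definition 1.** The score $s$ is *calibrated* at $(A,u)$ if $\mathbb E_{A,u}\mathrm{CAS}_s(B)=\operatorname{lift}(B;A,u)$ for every experiment $B$.

This definition uses only the separate laws of the two experimental arms. To ensure that expectations exist, we consider *tempered* scores and statistics. These grow at most polynomially in the number of events under (M), and at most exponentially under (I). Every bounded score is tempered.

## 3 Attribution Method

### 3.1 Total Removal Effect

Let $H=A\cup D$, $R\subseteq H$ and $S\subseteq D$. We think of $S$ as the events that survive the removal of $R$. With the convention $0/0=0$, define
$$
\rho(x)=\mathbf 1_{\{x\notin R\}}\frac{f(x\mid (A\setminus R)\cup S)}{f(x\mid H)},\qquad
w_R(S\mid H)=\prod_{x\in S}\rho(x)\prod_{x\in D\setminus S}(1-\rho(x)). \tag{3}
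$$
If $H$ ends in the conversion $x^\star$, the total removal effect is
$$
\operatorname{att}(R\mid H)=\sum_{S\subseteq D:\ x^\star\notin S}w_R(S\mid H). \tag{4}
$$

Under (M), the weights are the probabilities of sequential thinning, and (4) is the score of Tao et al. Under (I), a ratio may exceed one, so weights may be negative. For example, if an ad halves the conversion rate and does nothing else, its score is $-1$. Each observed conversion then stands for one that the ad prevented.

**Theorem 1.** *Under Assumption 1, for every $A$, $u$, $B$ and every $\varphi$ with $|\varphi(S)|\le C(1+|S|)$,*
$$
\mathbb E_{A,u}\sum_{S\subseteq D}w_{H\cap B}(S\mid H)\,\varphi(S)=\mathbb E_{A\setminus B,\;u\mathbf 1_{B^c}}\,\varphi(D).
$$
*The score $\operatorname{att}$ is tempered and is calibrated at every $(A,u)$.*

### 3.2 Uniqueness

An activity is *on/off* if it is the indicator of a finite union of windows. Such a customer follows the response $f$ exactly, but is available for each event type only at certain times. The following is our main result.

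**Theorem 2.** *Let Assumption 1 hold, and fix an ad schedule $A$ and $\delta\in(0,1)$. For a tempered score $s$, the following are equivalent.*

1. *$s$ is calibrated at $(A,u)$ for every activity $u$.*
2. *$s$ is calibrated at $(A,u)$ for every on/off activity $u$.*
3. *$s$ is calibrated at $(A,u)$ for every smooth $u$ with $|u-1|\le\delta$ and $|\partial_tu|\le\delta$.*
4. *For almost every feasible path whose last event $x$ is a conversion, $s(R\mid H_x)=\operatorname{att}(R\mid H_x)$ for all $R\subseteq H_x$.*

Statements 1–3 concern averages, whereas statement 4 determines the score of every removal set on individual paths. By statement 3, arbitrarily small uncertainty about activity suffices.

The conclusion extends to estimators that pool customers, and to settings with no hidden activity. Call a rule $f\mapsto s^f$ *local* if $s^f(R\mid H)$ depends on $f$ only through the values $f(x\mid H')$ with $x\in H$ and $H'\subseteq H$. Both removal effects of Tao et al. are local. So are their Shapley values and the usual rule-based heuristics.

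**Corollary 1.** *Let Assumption 1 hold.*

*(a) Fix $B$ and $n$ independent customers with given ad schedules. If a tempered statistic of their paths is unbiased for their total lift for all choices of their on/off activities, then it equals the sum of their values of $\mathrm{CAS}_{\operatorname{att}}(B)$ for almost all feasible paths.*

*(b) Fix $A$. Suppose that a local rule is calibrated at $(A,1)$ for each response $f\mathbf 1_V$, where $V\subseteq\mathbb X$ is a finite union of windows. If $s^f$ is tempered, it satisfies statement 4 of Theorem 2.*

The next theorem shows that the multiplicative form of (2) cannot be relaxed.

**Theorem 3.** *Let $f$ and $f'$ be strictly positive responses that both satisfy (M) or both satisfy (I). Suppose that, for almost every non-conversion event $y\in\mathbb X$, the conversions $x$ with $f(x\mid\{y\})\ne f(x\mid\emptyset)$ have positive measure. Then a single tempered score can be calibrated for both responses, at all ad schedules and all on/off activities, if and only if*
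$$
\frac{f'(x\mid A\cup D)}{f'(x\mid\emptyset)}=\frac{f(x\mid A\cup D)}{f(x\mid\emptyset)}\quad\text{for every $A$ and almost every $(D,x)$}. \tag{5}
$$

Condition (5) says that $f'$ is $f$ multiplied by a function of time and type alone.

### 3.3 Remarks on the Scoring Method

**Over-allocation.** On the line-shaped graph of Tao et al., every touchpoint has a TRE of 100%. By Theorem 2, every tempered score that is calibrated for all activities does the same. A firm that wants additive credit must choose another target, such as the Shapley values of the channels in the game of experimental lifts. These are linear combinations of lifts. By Lemma 3 below, the only tempered statistic that is unbiased for one of them at every activity is the same combination of aggregated TREs.

**One-off conversions.** Assumption 1 cannot simply be dropped. Suppose that a customer converts at most once, and that an ad at time $0$ raises the response from $1$ to $2$. If the customer is available on a set $V$ of length $\ell$, the lift is $e^{-\ell}-e^{-2\ell}$. A bounded score has mean $\int_V2s(t)e^{-2|V\cap[0,t]|}dt$. Shrinking $V$ forces $s=1/2$ almost everywhere, and this score overstates the lift by $(1-e^{-\ell})^2/2$. So no bounded score is calibrated for all on/off activities.

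## 4 Estimation

### 4.1 Model Learning

We now take the response to be linear and unknown:
$$
f((t,e)\mid H)=f_e(X(t)),\qquad f_e(\mathbf x)=1+\beta_e^\top\mathbf x,\qquad X(t)=\sum_{(t',k)\in H,\ t'<t}\Psi_k(t-t').
$$
The functions $\Psi_k:[0,T]\to\mathbb R_{\ge0}^d$ are known and continuous, and $\beta_e\in\mathbb R^d_{\ge0}$. This covers the model of Tao et al. with positive baselines and, for example, exponential or Gaussian kernels. The baselines are absorbed into the activity, which we take to be
$$
u(t,e)=W(t)\,c_e(t).
$$
The *time profile* $W$ records when the customer is active and may be arbitrarily irregular. The *taste* $c_e$ is the customer's propensity for type $e$, so $c_1$ is the propensity to buy. Both are hidden and differ between customers.

The estimator compares the order of two event types around an ad. An ad $(\tau,k)$ is *$h$-isolated* if $[\tau-h,\tau+h]$ lies in $(0,T]$ and contains no other ad. For such an ad put
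$$
I^-=(\tau-h,\tau],\qquad I^+=(\tau,\tau+h],\qquad Z_e^\pm(\beta)=\sum_{(t,e)\in D,\ t\in I^\pm}\frac1{f_e(X(t))},
$$
$$
\mathbf x=X(\tau-h),\qquad \mathbf x_e=\mathbf x+\Psi_e(0)+\Psi_k(0).
$$
Let $v(\mathbf x)$ be the vector of monomials of degree at most four. For distinct $a,b\in\mathcal E_c$ and $k\in\mathcal E_f$, define
$$
G_h^{abk}(\beta)=\sum_{\tau}v(\mathbf x)\,f_a(\mathbf x)f_b(\mathbf x)f_b(\mathbf x_a)f_a(\mathbf x_b)\,\big(Z_a^-Z_b^+-Z_b^-Z_a^+\big),
$$
where the sum runs over the $h$-isolated ads of type $k$. At the true parameter and with constant tastes, both products in the bracket have conditional mean $c_ac_b\int_{I^-}W\int_{I^+}W$. The hidden quantities therefore cancel.

Let $G_h$ stack these vectors over $(a,b,k)$, and let $\bar G_h$ be its average over $n$ customers. For a parameter set $\Theta$ and a bandwidth $h\in(0,T]$, choose a measurable minimizer
$$
\hat\beta\in\arg\min_{\beta\in\Theta}\ \sum_{i\ge0}\big\|\bar G_{2^{-i}h}(\beta)\big\|. \tag{6}
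$$
Almost surely only finitely many terms are nonzero.

### 4.2 Asymptotic Properties

Let $\beta^\circ$ be the true parameter.

**Assumption 2 (Sampling).** Customers are independent and identically distributed, and each path follows (2) given $(A,W,c)$. For constants $K$ and $L$, we have $|A|\le K$ and $0\le W,c_e\le K$, and each $c_e$ is $L$-Lipschitz. The joint law of $(A,W,c)$ is otherwise unrestricted.

**Assumption 3 (Distinct responses).** We have $q\ge2$. The set $\Theta\subset(\mathbb R^d_{\ge0})^q$ is compact and contains $\beta^\circ$. For every $\beta\in\Theta$, the vectors $\beta_1,\dots,\beta_q$ are pairwise linearly independent. For each $b\in\mathcal E_c$ there is a type $e\neq b$ with $\beta_b^{\circ\top}\Psi_e(0)>0$.

**Assumption 4 (Varied histories).** Let $k\in\mathcal E_f$, and let $P$ be any nonzero polynomial of degree at most four. With positive probability there is a type-$k$ ad, at a time $\tau\in(0,T)$ shared with no other ad, such that $P(X(\tau))\ne0$ and $u$ is bounded away from zero near $\tau$.

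Assumption 4 holds, for example, with one exponential feature per type, activity bounded away from zero, and schedules with two ads of each type whose times have a joint density and occur in every order with positive probability. In that case the law of $X(\tau)$ has an absolutely continuous component.

**Theorem 4.** *Under Assumptions 2–4, there is a constant $C$, depending on the model and population but not on $n$ or $h\in(0,T]$, such that*
$$
\mathbb E\|\hat\beta-\beta^\circ\|\le C\varepsilon_n,\qquad \varepsilon_n=Lh+\frac1{h\sqrt n}.
$$
*For all $H$ and $R$, the plug-in score satisfies*
$$
|\widehat{\operatorname{att}}(R\mid H)-\operatorname{att}(R\mid H)|\le C|H|^2\|\hat\beta-\beta^\circ\|.
$$
*For every experiment $B$, the sample average of $\mathrm{CAS}_{\widehat{\operatorname{att}}}(B)$ equals $\mathbb E\operatorname{lift}(B;A,u)+O_P(\varepsilon_n)$.*

For constant tastes, any fixed $h$ gives the rate $n^{-1/2}$. For $L>0$, taking $h\asymp n^{-1/4}$ gives the rate $n^{-1/4}$, which we do not claim is optimal. When $L>0$ and $K>1$, the permitted activities include those in statement 3 of Theorem 2 for small $\delta$. Calibration, uniqueness and consistent estimation then hold in one model.

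### 4.3 The Cost of Inhibition

Signed weights are unbiased but can be large. We now ask whether any estimator avoids this cost when the response is known and the activity is otherwise unrestricted.

Call an activity *$M$-limited* if, for every history $H$,
$$
\int_{\mathbb X}u(x)f(x\mid H)\,dx\le M,\qquad\int_0^Tu(t,1)f((t,1)\mid H)\,dt\le1 .
$$
The second bound places the lift in $[-1,1]$. Customers share a schedule $A$ and draw their activities independently from an unknown distribution on $M$-limited activities.

Let $n^*(M,r)$ be the smallest $n$ with the following property. For every $f$ satisfying (I) with constant $r$, and every $A$ and $B$, some estimator based on $n$ paths is within $1/4$ of the mean lift with probability at least $3/4$, for every such distribution.

**Theorem 5.** *Let $\gamma(r)=\log r-1+1/r$. There is an absolute constant $C$ such that, for all $M\ge600$ and $r\ge1$,*
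$$
\tfrac12(M-1)\gamma(r)-25\ \le\ \log n^*(M,r)\ \le\ C\,\big(1+M\gamma(r)\big).
$$

Without inhibition, the sample size does not depend on the length of the paths. It stays bounded exactly when $r-1=O(M^{-1/2})$, and it is exponential in $M$ for every fixed $r>1$. The upper bound is attained by thinning more than necessary, so that all weights are probabilities, and extrapolating back. The lower bound uses an artificial response, and particular models may be much easier.

## 5 Conclusion

Under Assumption 1, the total removal effect is the only tempered score that agrees with experiments for every level of hidden activity. This justification needs no joint model of the factual and counterfactual worlds, and it covers nonlinear and inhibitory responses. In identifiable linear models, the score can be learned from observational paths despite targeting on time profiles and Lipschitz tastes. Our results do not cover ads that react to the customer's events, activity that responds to marketing, or one-off conversions.

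## Appendix: Proofs

Constants $C$ may change from line to line.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\lambda$ be non-anticipating.*

*(a) If $0\le\lambda(x\mid D)\le K(1+|D|)$, then $|D|$ has a finite exponential moment. For integers $j,l\ge0$ and every time interval $I$,*
$$
\mathbb E\big[(1+|D|)^j\,\mathbf 1\{D\text{ has at least $l$ events in }I\}\big]\le C|I|^l,
$$
*where $C$ depends only on $j,l,K,q,T$. If $\lambda$ is bounded, all exponential moments are finite.*

*(b) We have $\int L_\lambda(D)\,dD=1$ for every $\lambda$ as in (a), and for every bounded real-valued $\lambda$ of arbitrary sign.*

*Proof.* (a) Drive the process and a Yule process of rate $qK$ per individual, started from one individual, by the same Poisson random measure. The event times are then a subset of the birth times. Conditionally on a standard exponential variable $\Gamma$, the birth times form a Poisson process of intensity $\Gamma qKe^{qKt}$ (Kendall 1966). Their number is therefore geometric. Counting $l$-tuples of births in $I$ bounds the displayed expectation by
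$$
\mathbb E\big[(C\Gamma|I|)^l(1+l+Y)^j\big],
$$
where $Y$ is Poisson with mean $C\Gamma$ given $\Gamma$. For bounded $\lambda$, compare with a Poisson process instead.

(b) Put $J_0=1$. For $m\ge1$, let $J_m$ be the integral over $\{|D|=m\}$ of the expression (1), with the integral in the exponent stopped at the last event. For any bounded function $g$,
$$
\int_{t'}^Tg(t)\,e^{-\int_{t'}^tg}\,dt=1-e^{-\int_{t'}^Tg}.
$$
Integrating out the last event thus gives $J_{m+1}=J_m-\int_{|D|=m}L_\lambda\,dD$. It remains to show that $J_m\to0$. In case (a), $J_m=\mathbb P(|D|\ge m)$. If $|\lambda|\le K$, then $|J_m|\le e^{qKT}(qKT)^m/m!$. ∎

**Lemma 2.** *Let $\lambda,\lambda'\ge0$ be non-anticipating, with $\lambda'(x\mid S)\le r\lambda(x\mid D)$ whenever $S\subseteq D$, where $r\ge1$. Suppose that $\lambda$ is bounded, or that $r=1$ and $\lambda$ is as in Lemma 1(a). Define $w(S\mid D)$ by the product in (3), with $\rho(x)=\lambda'(x\mid S)/\lambda(x\mid D)$. If $|\varphi(S)|\le C(1+|S|)$, then*
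$$
\int L_\lambda(D)\sum_{S\subseteq D}w(S\mid D)\varphi(S)\,dD=\int L_{\lambda'}(S)\varphi(S)\,dS .
$$

*Proof.* The ratio $\rho(x)$ depends on $S$ only through events before $x$. Summing over the membership of each event, from the last to the first, gives
$$
\sum_Sw(S\mid D)=1,\qquad\sum_S|w(S\mid D)|\le(2r-1)^{|D|}. \tag{7}
$$
By Lemma 1(a), the integrals below converge absolutely.

Write $Q=D\setminus S$ and $\kappa_S(x\mid Q)=\lambda(x\mid S\cup Q)-\lambda'(x\mid S)$. We have $\lambda\rho=\lambda'$ and $\lambda(1-\rho)=\kappa_S$. These identities also hold where $\lambda=0$, since then $\lambda'=0$. Hence
$$
L_\lambda(D)\,w(S\mid D)=L_{\lambda'}(S)\,L_{\kappa_S}(Q).
$$
The definition of $dD$ gives $\int\sum_{S\subseteq D}F(S,D\setminus S)\,dD=\iint F(S,Q)\,dS\,dQ$. For fixed $S$, the function $\kappa_S$ is non-anticipating. It is either bounded, or nonnegative with linear growth. Lemma 1(b) gives $\int L_{\kappa_S}(Q)\,dQ=1$. ∎

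To prove Theorem 1, apply Lemma 2 with $\lambda$ from (2) and
$$
\lambda'(x\mid S)=u(x)\mathbf 1_{B^c}(x)\,f(x\mid(A\setminus B)\cup S). \tag{8}
$$
Almost surely $u>0$ at every event, so $u$ cancels and the weights are those of (3). This proves the displayed identity.

Summing out the events after a conversion $x$ shows that $\operatorname{att}(H_x\cap B\mid H_x)=\sum_{S\not\ni x}w_{H\cap B}(S\mid H)$. Therefore
$$
\mathrm{CAS}_{\operatorname{att}}(B)=N_1(D)-\sum_Sw_{H\cap B}(S\mid H)N_1(S).
$$
Taking $\varphi=N_1$ gives calibration. Temperedness follows from (7), with $r=1$ under (M). ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Lemma 3 (Completeness).** *Let Assumption 1 hold, fix $A$, and let $\xi(D)$ be tempered. Suppose that $\mathbb E_{A,u}\xi=0$ for all $u$ in statement 2 of Theorem 2, or for all $u$ in statement 3. Then $\xi=0$ for almost every feasible path.*

*Proof.* Put $g(D)=\xi(D)\prod_{x\in D}f(x\mid A\cup D)$. There is $C_0$ with $|g(D)|\le C_0^{m+1}m!$ whenever $|D|=m$. We have
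$$
\mathbb E_{A,u}\xi=\sum_{m\ge0}\frac1{m!}\int_{\mathbb X^m}g(D)\,e^{-\int u(y)f(y\mid A\cup D)dy}\prod_{i=1}^mu(x_i)\,dx_i , \tag{9}
$$
and the $m$-th term is at most $C_0(C_0\|u\|_1)^m$ in absolute value. Fix a finite union of windows $V\subseteq\mathbb X$ and a rational $\epsilon\in(0,1/2)$ with $2\epsilon qTC_0<1$.

*Step 1. There are activities $u_j\le1$ with $\|u_j\|_1\le2\epsilon qT$ and $\mathbb E_{A,u_j}\xi=0$ that converge to $\epsilon\mathbf 1_V$ in the weak-star topology of $L^\infty(\mathbb X)$.*

Under statement 2, let $u_j$ be the indicator of those $(t,e)\in V$ for which the fractional part of $jt/T$ is less than $\epsilon$.

Under statement 3, let $\bar u$ be smooth and strictly positive on $[0,T]\times\mathcal E_c$, and put $u^z=1+z(\bar u-1)$. For $z_0\in[0,1]$, the function $u^{z_0}$ is bounded away from zero. So for complex $z$ with $|z-z_0|\le\eta$,
$$
|L_{u^zf}(D)|\le L_{u^{z_0}f}(D)\,e^{C\eta(1+|D|)}.
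$$
For small $\eta$, the right side multiplied by $|\xi|$ is integrable by Lemma 1(a). Thus $z\mapsto\mathbb E_{A,u^z}\xi$ is analytic near every point of $[0,1]$. It vanishes for small real $z$, and hence at $z=1$. So $\mathbb E_{A,\bar u}\xi=0$ for every such $\bar u$. Now choose smooth, strictly positive $u_j\le2\epsilon$ converging almost everywhere to $\epsilon\mathbf 1_V$.

*Step 2. We have $\mathbb E_{A,\epsilon\mathbf 1_V}\xi=0$.*

Put $u=u_j$ in (9). The exponential factor converges for every $D$ and is at most one, so its product with $g$ converges in $L^1(\mathbb X^m)$. The products $\prod_iu_j(x_i)$ are bounded and converge weak-star, because product functions span a dense subspace of $L^1(\mathbb X^m)$. Each term therefore converges. A geometric series dominates the sum.

*Step 3. We have $g=0$ almost everywhere.*

Otherwise let $m$ be the least size at which this fails. Put $u=\epsilon\mathbf 1_V$ in (9), divide by $\epsilon^m$, and let $\epsilon\to0$. This gives $\int_{V^m}g=0$ for every $V$, which is already a contradiction if $m=0$. For $m\ge1$ and disjoint windows $V_1,\dots,V_m$, symmetry and inclusion–exclusion give
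$$
m!\int_{V_1\times\dots\times V_m}g=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}\int_{(\bigcup_{j\in J}V_j)^m}g=0 .
$$
Almost every point of $\mathbb X^m$ has distinct coordinates, so the small dyadic cubes containing it are products of disjoint windows. Lebesgue's differentiation theorem gives $g=0$ almost everywhere on $\mathbb X^m$, a contradiction. ∎

*Proof of Theorem 2.* Statement 4 implies statement 1 by Theorem 1, because the prefixes of a path almost surely avoid any null set. Statement 1 implies statements 2 and 3.

Assume statement 2 or 3 and fix $B$. By Theorem 1 and Lemma 3, $\xi=\mathrm{CAS}_s(B)-\mathrm{CAS}_{\operatorname{att}}(B)$ vanishes for almost every feasible path. If $D$ is feasible and ends in a conversion $x$, then $D\setminus\{x\}$ is feasible, and
$$
\xi(D)-\xi(D\setminus\{x\})=s(H_x\cap B\mid H_x)-\operatorname{att}(H_x\cap B\mid H_x).
$$
By Fubini's theorem, both terms on the left vanish for almost every such $D$. There are countably many experiments, and every $R\subseteq H_x$ equals $H_x\cap B$ for one of them. Statement 4 follows. ∎

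*Proof of Corollary 1.* (a) Let $\xi(D_1,\dots,D_n)$ be the difference of the two statistics. Fix on/off activities for customers $2,\dots,n$ and integrate out their paths. The result is a tempered function of $D_1$, which vanishes for almost every feasible $D_1$ by Lemma 3. There are countably many on/off activities, so one null set serves all choices. Fix $D_1$ outside it and use induction on $n$.

(b) Under the response $f\mathbf 1_V$, all customer-initiated events lie in $V$. Locality then gives $s^{f\mathbf 1_V}=s^f$ on these paths. Thus $s^f$ satisfies statement 2 of Theorem 2. ∎

### A.3 Proof of Theorem 3

Write $\tilde f(x\mid H)=f(x\mid H)/f(x\mid\emptyset)$, and likewise for $f'$. The ratios in (3) depend only on $\tilde f$. Under (5), the two TREs therefore agree almost everywhere for each schedule, and Theorem 1 gives sufficiency.

Conversely, a common calibrated score forces the two TREs to agree almost everywhere for each schedule, by Theorem 2. Let $H$ end in a conversion $x$. Removing all other events gives
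$$
1-\operatorname{att}(H\setminus\{x\}\mid H)=1/\tilde f(x\mid H).
$$
This proves (5) for conversions.

Now let the last customer-initiated event before $x$ be a non-conversion event $y$. Removing everything except $y$ and $x$ gives
$$
1-\operatorname{att}(H\setminus\{y,x\}\mid H)=\frac1{\tilde f(x\mid H)}\Big(1+\frac{\tilde f(x\mid\{y\})-1}{\tilde f(y\mid H)}\Big).
$$
Both terms evaluated at $x$ agree almost everywhere for the two responses. Hence $\tilde f(y\mid H)=\tilde f'(y\mid H)$ for almost every such history with $\tilde f(x\mid\{y\})\neq1$. These two values do not depend on $x$. For almost every $y$, the admissible $x$ have positive measure. Fubini's theorem gives (5) for the remaining types. ∎

### A.4 Proof of Theorem 4

A superscript $\circ$ denotes evaluation at $\beta^\circ$. For each triple $(a,b,k)$, define a polynomial in $\mathbf x$ of degree at most four:
$$
\Pi_\beta(\mathbf x)=f_a^\circ(\mathbf x)f_b^\circ(\mathbf x_a)f_b(\mathbf x)f_a(\mathbf x_b)-f_b^\circ(\mathbf x)f_a^\circ(\mathbf x_b)f_a(\mathbf x)f_b(\mathbf x_a).
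$$
Write $\Pi_\beta=v^\top\pi^{abk}(\beta)$, and let $\pi(\beta)$ stack these coefficient vectors. The map $\pi$ is polynomial, and $\pi(\beta^\circ)=0$.

**Lemma 4.** *Under Assumption 3, there is $\sigma>0$ with $\|\pi(\beta)\|\ge\sigma\|\beta-\beta^\circ\|$ on $\Theta$.*

*Proof.* By compactness, it suffices to show that $\beta^\circ$ is the only zero of $\pi$ in $\Theta$, and that the derivative of $\pi$ there is injective.

Put $j_b=\beta_b^\top(\Psi_a(0)+\Psi_k(0))$ and $j_a=\beta_a^\top(\Psi_b(0)+\Psi_k(0))$. Both are nonnegative. Given $b$, Assumption 3 lets us choose $a\ne b$ and $k$ with $j_b^\circ>0$.

If $\pi(\beta)=0$, then, as rational functions of $\mathbf x$,
$$
\frac{f_b^\circ+j_b^\circ}{f_b^\circ}\cdot\frac{f_a^\circ}{f_a^\circ+j_a^\circ}=\frac{f_b+j_b}{f_b}\cdot\frac{f_a}{f_a+j_a}.
$$
Collect the affine factors whose gradients are parallel to $\beta_b^\circ$. By unique factorization and pairwise independence, the nonconstant fraction $(f_b^\circ+j_b^\circ)/f_b^\circ$ is a constant multiple of one of the two fractions on the right. Letting $\mathbf x\to\infty$ along $\beta_b^\circ$ shows that the constant is one.

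At $\mathbf x=0$ this fraction exceeds one, whereas $f_a/(f_a+j_a)\le1$. It must therefore equal $(f_b+j_b)/f_b$. Comparing poles shows that $f_b$ is proportional to $f_b^\circ$. Both equal one at the origin, so $\beta_b=\beta_b^\circ$. This holds for every $b$.

If the derivative of $\pi$ at $\beta^\circ$ vanishes in a direction $\theta$, logarithmic differentiation gives
$$
\frac{\theta_b^\top\mathbf x}{f_b^\circ}-\frac{\theta_b^\top\mathbf x_a}{f_b^\circ+j_b^\circ}+\frac{\theta_a^\top\mathbf x_b}{f_a^\circ+j_a^\circ}-\frac{\theta_a^\top\mathbf x}{f_a^\circ}=0 .
$$
None of the last three denominators is proportional to $f_b^\circ$. Hence $f_b^\circ$ divides $\theta_b^\top\mathbf x$. Since $f_b^\circ(0)=1$, this forces $\theta_b=0$, for every $b$. ∎

**Lemma 5.** *Under Assumptions 2–4, there are $h_0,\sigma',C>0$ such that $\|\mathbb EG_h(\beta^\circ)\|\le CLh^3$ for $h\le T$, and*
$$
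\|\mathbb EG_h(\beta)\|\ge\sigma'h^2\|\beta-\beta^\circ\|-CLh^3\qquad(h\le h_0,\ \beta\in\Theta).
$$

*Proof.* Condition on $(A,W,c)$ and fix an $h$-isolated ad. The compensator of $Z_e^{\pm}(\beta^\circ)$ is the deterministic quantity $\int_{I^\pm}u(t,e)\,dt$. Condition first on the past at $\tau$, and then on the past at $\tau-h$. The product $Z_a^-(\beta^\circ)Z_b^+(\beta^\circ)$ has conditional mean
$$
\int_{I^-}u(t,a)\,dt\int_{I^+}u(t,b)\,dt=\kappa_\tau+O(Lh^3),\qquad \kappa_\tau=c_a(\tau)c_b(\tau)\int_{I^-}W\int_{I^+}W. \tag{10}
$$
The same holds with $a$ and $b$ exchanged.

For general $\beta$, put $\chi_e=f_e^\circ/f_e$. Since $\chi_e(\mathbf y)-1=(\beta_e^\circ-\beta_e)^\top\mathbf y/f_e(\mathbf y)$, on $\mathbb R_{\ge0}^d$ we have
$$
\chi_e(\mathbf y)\le C(1+\|\mathbf y\|),\qquad\|\nabla\chi_e(\mathbf y)\|\le C\|\beta-\beta^\circ\|(1+\|\mathbf y\|).
$$
Consider events $(t,a)$ and $(t',b)$ with $t\in I^-$ and $t'\in I^+$. Their contribution to $Z_a^-Z_b^+$ at $\beta$ is their contribution at $\beta^\circ$ multiplied by $\chi_a(X(t))\chi_b(X(t'))$. We replace this factor by $\chi_a(\mathbf x)\chi_b(\mathbf x_a)$, and treat $Z_b^-Z_a^+$ in the same way.

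Let $\omega$ be a common modulus of continuity of the kernels. If these are the only two customer-initiated events in $I^-\cup I^+$, then almost surely
$$
\|X(t)-\mathbf x\|+\|X(t')-\mathbf x_a\|\le C(1+|D|)\,\omega(2h).
$$
If there are three or more events, the left side is at most $C(1+|D|)$. All other factors are bounded by a polynomial in $|D|$. By Lemma 1(a) with $l=2$ and $l=3$, the replacement changes $\mathbb EG_h$ by at most $C\|\beta-\beta^\circ\|(h^2\omega(2h)+h^3)$.

After the replacement, the coefficients of the two products are known at time $\tau-h$, so (10) applies. Uniformly on $\Theta$,
$$
\mathbb EG_h^{abk}(\beta)=h^2\,\Sigma_h\,\pi^{abk}(\beta)+O(Lh^3)+o(h^2)\|\beta-\beta^\circ\|,\qquad
\Sigma_h=\mathbb E\sum_\tau\frac{\kappa_\tau}{h^2}\,v(\mathbf x)v(\mathbf x)^\top .
$$
This gives the bound at $\beta^\circ$.

It remains to show that the least eigenvalue of $\Sigma_h$ stays away from zero as $h\to0$. If not, there are $h_j\to0$ and unit vectors $\theta_j\to\theta$ with $\theta_j^\top\Sigma_{h_j}\theta_j\to0$. Take an ad supplied by Assumption 4 for $P=\theta^\top v$. It is $h$-isolated for small $h$, the ratio $\kappa_\tau/h^2$ stays away from zero, and $X(\tau-h)\to X(\tau)$. Fatou's lemma gives $\liminf_j\theta_j^\top\Sigma_{h_j}\theta_j>0$, a contradiction. Lemma 4 completes the proof. ∎

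*Proof of Theorem 4.* We use a bracketing inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35). Suppose that functions $g_\beta$, indexed by a bounded Euclidean set, satisfy $|g_\beta|\le F$ and $|g_\beta-g_{\beta'}|\le F\|\beta-\beta'\|$. Then their averages over $n$ independent observations satisfy $\mathbb E\sup_\beta|\bar g_\beta-\mathbb Eg_\beta|\le C\|F\|_2/\sqrt n$, where $C$ depends only on the index set.

For the coordinates of $G_h$, take $F$ to be a polynomial in $|D|$ multiplied by the indicator that some $I^-\cup I^+$ contains at least two customer-initiated events. Lemma 1(a) gives $\|F\|_2\le Ch$.

Let $\mathcal Q_n$ be the criterion in (6), and put $\mathcal Q(\beta)=\sum_i\|\mathbb EG_{2^{-i}h}(\beta)\|$. Summing over $i$ gives
$$
\mathbb E\sup_\Theta|\mathcal Q_n-\mathcal Q|\le Ch/\sqrt n,\qquad \mathcal Q(\beta^\circ)\le CLh^3.
$$
The largest $2^{-i}h$ not exceeding $h_0$ is at least $h\min\{1,h_0/(2T)\}$. By Lemma 5, for some $\sigma''>0$,
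$$
\sigma''h^2\|\hat\beta-\beta^\circ\|-CLh^3\le \mathcal Q(\hat\beta)\le \mathcal Q(\beta^\circ)+2\sup_\Theta|\mathcal Q_n-\mathcal Q| .
$$
Taking expectations proves the first claim.

Each nonzero retention probability has the form $f_e(X')/f_e(X)$, where $0\le X'\le X$ coordinatewise and $\|X\|\le C|H|$. Its gradient in $\beta_e\ge0$ has norm at most $2\|X\|$. Run the thinning under $\hat\beta$ and $\beta^\circ$ with the same uniform variables. At each of at most $|H|$ steps, the runs first differ with probability at most $C|H|\|\hat\beta-\beta^\circ\|$. This proves the second claim.

Consequently, the plug-in and true averages of $\mathrm{CAS}$ differ by at most $C\|\hat\beta-\beta^\circ\|$ times the sample mean of $|H|^3$. This is $O_P(\varepsilon_n)$. The true average is unbiased by Theorem 1 and has variance $O(1/n)$. Since $n^{-1/2}\le T\varepsilon_n$, the last claim follows. ∎

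### A.5 Proof of Theorem 5

Put $\ell=\log r$ and $\eta=1-1/r$, so that $\eta\le\min\{\ell,1\}$. The inequality $e^{-\ell}\ge(2-\ell)/(2+\ell)$ gives
$$
\gamma(r)\ge\frac{\ell^2}{2+\ell}\ge\frac13\min\{\ell^2,\ell\}. \tag{11}
$$

**Upper bound.** The compensator of $N_1$ is at most one, so $\|N_1\|_2\le2$. If $r=1$, then $0\le\mathrm{CAS}_{\operatorname{att}}(B)\le N_1$. Theorem 1 and Chebyshev's inequality then give a bounded sample size.

Let $r>1$. With $\lambda'$ as in (8), define
$$
F(z)=\mathbb E\int N_1(S)\,L_{z\lambda'}(S)\,dS,\qquad z\in\mathbb C,
$$
where the expectation is over the activity. The mean lift is $\mathbb EN_1(D)-F(1)$.

For $|z|\le z_0$ we have $|L_{z\lambda'}|\le e^{2z_0M}L_{z_0\lambda'}$, so $F$ is entire. Also $|L_{z\lambda'}|\le e^{M(|z|-\operatorname{Re}z)}L_{|z|\lambda'}$, and $|z|-\operatorname{Re}z\le|z-1|^2/2$. The mean number of conversions under $|z|\lambda'$ is at most $|z|$. Hence
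$$
|F(z)|\le|z|\,e^{M|z-1|^2/2}. \tag{12}
$$

For $0\le z\le1/r$, thin the observed path with retention probabilities $z\rho(x)\le1$, where $R=H\cap B$. Let $Y(z)$ be the conditional mean number of surviving conversions. Then $0\le Y(z)\le N_1(D)$, and Lemma 2 gives $\mathbb EY(z)=F(z)$.

Set
$$
\Delta=\min\{\eta,1/r\},\qquad k=\lceil26M\eta^2\rceil+5,\qquad z_j=\frac1r-\frac{j\Delta}{k}\quad(j=0,\dots,k).
$$
Let $\alpha_j$ be the value at $1$ of the $j$-th Lagrange polynomial for these nodes. Since $|1-z_j|\le\eta+\Delta\le2r\Delta$,
$$
\sum_j|\alpha_j|\le\sum_j\frac{(2rk)^k}{j!\,(k-j)!}\le(4er)^k .
$$
Hermite's remainder formula states that
$$
F(1)-\sum_j\alpha_jF(z_j)=\frac1{2\pi i}\oint_{|z-1|=6\eta}\frac{F(z)}{z-1}\prod_{j=0}^k\frac{1-z_j}{z-z_j}\,dz .
$$
On this circle, $|1-z_j|\le2\eta$, $|z-z_j|\ge4\eta$ and $|z|\le7$. By (12), the remainder is at most $7\cdot2^{-k-1}e^{18M\eta^2}<1/8$.

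The statistic $N_1(D)-\sum_j\alpha_jY(z_j)$ therefore has bias below $1/8$ and variance at most $16(4er)^{2k}$. By Chebyshev's inequality, its average succeeds once $n\ge2^{12}(4er)^{2k}$. Thus
$$
\log n^*\le C(1+\ell)(1+M\eta^2).
$$
By (11), $(1+\ell)\eta^2\le6\gamma(r)$ and $\ell\le1+3\gamma(r)$. The upper bound follows.

**Lower bound.** Put $m=M-1$ and $d=\lfloor m-3\sqrt m\rfloor-3$. Let $\mathbb F$ be a finite field of size $Q\ge r$, and let $\mathbf e_1$ be the first basis vector of $\mathbb F^d$. There are three types: conversion, browsing and an ad. The schedule $A$ is one ad at time $0$, and $B$ blocks only the ad type.

Split $(0,T/2]$ into equal cells labelled by $(\mathbf v,y)\in\mathbb F^d\times\mathbb F$. Call a history *persuasive* if the labels of its browsing events span a subspace containing $(\mathbf e_1,1)$. Define the response as follows.

* For browsing on $(0,T/2]$, it is $1/r$ after an ad and $1$ otherwise.
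* For conversion on $(T/2,T]$, it is $2/T$ if there was an earlier ad or the history is persuasive.
* In all other cases it is zero.

Adding events preserves persuasiveness, so (I) holds with constant $r$.

A customer with hidden vector $\zeta\in\mathbb F^d$ has conversion activity $1$. The browsing activity is $2mQ/T$ on the cells with $y=\langle\mathbf v,\zeta\rangle$, and zero elsewhere. This activity is $M$-limited. The number $N$ of browsing events is Poisson, with mean $m/r$ when the ad is shown and mean $m$ when it is blocked. Listed in random order, their labels are $(\mathbf v_i,\langle\mathbf v_i,\zeta\rangle)$ with independent uniform $\mathbf v_i$. For $j\in\{0,1\}$, let population $j$ draw $\zeta$ uniformly subject to $\zeta_1=j$.

*The two lifts are far apart.* With the ad, the mean number of conversions is one. In population $0$ no history is persuasive, so the lift is $1$. In population $1$ without the ad, Chebyshev's inequality gives $\mathbb P(N<d+3)\le1/9$. Given $N\ge d+3$, a union bound over hyperplanes shows that the $\mathbf v_i$ fail to span $\mathbb F^d$ with probability at most $Q^{d-N}\le1/8$. If they span, the history is persuasive. The lift is therefore at most $1/9+1/8<1/4$.

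*The observed laws are close.* Suppose that $\mathbf e_1$ is not in the span of the $\mathbf v_i$. Then some $\zeta'$ has $\zeta_1'=1$ and $\langle\mathbf v_i,\zeta'\rangle=0$ for all $i$. Translation by $\zeta'$ maps population $0$ to population $1$ and preserves the labels. Positions within cells and observed conversions are independent of $\zeta$. So the total variation distance between the two laws of an observed path satisfies
$$
\mathrm{TV}\le\mathbb P\big(\mathbf e_1\in\operatorname{span}\{\mathbf v_i\}\big).
$$
All nonzero vectors are equally likely to lie in the span. Given $N$, this probability is thus at most $\min\{1,Q^{N-d}\}\le r^{N-d}$. Hence $\mathrm{TV}\le r^{-d}e^{m(1-1/r)}$, and
$$
\log(1/\mathrm{TV})\ge m\gamma(r)-4\sqrt m\,\ell .
$$
If $\ell\le1$, then $4\sqrt m\,\ell\le m\ell^2/6+24$. If $\ell\ge1$, then $4\sqrt m\,\ell\le m\ell/6$, because $m\ge576$. In both cases (11) gives $\log(1/\mathrm{TV})\ge m\gamma(r)/2-24$.

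A successful estimator distinguishes the two populations with both error probabilities at most $1/4$. This requires $n\,\mathrm{TV}\ge1/2$, so $\log n\ge m\gamma(r)/2-25$. ∎
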